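\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\ls}{\lesssim}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Dimension-Free Laws of Large Numbers\\ for Information Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting $[0,1]^d$ along every coordinate of $n$ iid samples generates a $\sigma$-field on which all $1$-Lipschitz functions can be approximated. For sampling densities bounded above and below, Raban proved that the expected worst-case $L^1$ error is $O(\sqrt d/n)$. We determine how far the dependence on $d$ can be improved under the same assumption. The true order is $\min\{1,\log(2d)/n\}$, and no iid rule with $d$ axis-parallel splits per sample beats the order $\log(2\min\{n,d\})/n$. If the $nd$ splits instead pass through the samples in independent uniformly random directions, the error has order $1/n$ in every dimension. No choice of $nd$ hyperplanes achieves a smaller order. All constants depend only on the density bounds.

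The main step is a dimension-free spectral gap estimate for the cells of a random hyperplane arrangement. We apply the results to regression with random splits.
\end{abstract}

\section{Introduction}

A law of large numbers is most useful in high dimensions when the number of samples it requires does not grow with the dimension. For the laws of large numbers for $\sigma$-fields introduced by Raban \cite{Rab25}, this raises a question: can a bounded number of samples resolve every Lipschitz function of arbitrarily many variables to a given accuracy?

Throughout, $\lambda$ is Lebesgue measure on $Q=[0,1]^d$, and $X_1,X_2,\dots$ are iid from a probability measure $\mu$ on $Q$ satisfying
\begin{equation}\label{density}
\gamma^{-1}\le \frac{d\mu}{d\lambda}\le\gamma .
\end{equation}
The constants implicit in $\ls$, $\gtrsim$ and $\asymp$ depend only on $\gamma$. We measure the resolution of a $\sigma$-field $\mc F$ by
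$$R(\mc F):=\sup_{\|f\|_{\mathrm{Lip}}\le1}\|\E_\mu[f\mid\mc F]-f\|_{L^1(\mu)},$$
where Lipschitz constants are Euclidean. The fastest rate in \cite{Rab25} belongs to the grid
$$\wt{\mc F}_n:=\sigma(\{x:x_i\le X_{j,i}\}:i\le d,\ j\le n).$$
Theorem 3.2 there gives $\E[R(\wt{\mc F}_n)]\ls\sqrt d/n$, and Remark 3.2 there shows that the order in $n$ is correct. The factor $\sqrt d$ comes from the diameters of the cells. Diameters, however, can be misleading.

\begin{ex}\label{boxes}
The boxes $[0,1/n]^d$ and $[0,\sqrt d/n]\times[0,1/n]^{d-1}$ both have diameter of order $\sqrt d/n$, and the $d$th roots of their volumes are both of order $1/n$. Under the uniform measure on the first box, every $1$-Lipschitz function has standard deviation at most $1/(\pi n)$. On the second, $f(x)=x_1$ has standard deviation of order $\sqrt d/n$.
\end{ex}

This paper identifies the correct dependence on $d$, both for the grid and for the best choice of splits. Our main construction keeps the samples and the number of splits, and changes only their directions. Let $G_{j,i}$ be iid standard Gaussian vectors in $\R^d$, independent of the samples, and set
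$$\mc H_n:=\sigma(\{x:G_{j,i}\cdot(x-X_j)\le0\}:i\le d,\ j\le n).$$
Replacing $G_{j,i}$ by the $i$th coordinate vector gives back $\wt{\mc F}_n$. Under \eqref{density}, we obtain the following orders, uniformly in $n,d\ge1$.
\begin{center}
\begin{tabular}{ll}
Choice of $nd$ splits & Order of $\E[R]$\\ \hline
the grid $\wt{\mc F}_n$ & $\min\{1,\log(2d)/n\}$\\
best iid rule with $d$ axis-parallel splits per sample & $\log(2\min\{n,d\})/n$\\
random directions, $\mc H_n$ & $1/n$\\
best arrangement of $nd$ hyperplanes & $1/n$
\end{tabular}
\end{center}
An equally spaced grid also achieves $1/n$. The point of the third line is that iid sampling can match it, although axis-parallel iid sampling cannot.

Cells of random hyperplane arrangements in high dimensions have been well studied. For Poisson models, there are estimates of volumes and face numbers \cite{HHRT14}, circumradii \cite{BO18}, and concentration of the norm of a random point of the cell \cite{OR18}. For Lipschitz functions, the analyses of random tessellation forests in \cite{MGS18,OT21} bound the bias by the diameter of a cell. No such bound can improve on $\sqrt d/n$ here (Proposition~\ref{counting}). The recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture, for which see \cite{BKL26,BK26}, bounds the Poincar\'e constant of a convex cell by the largest eigenvalue of its covariance. One would still have to bound that eigenvalue, and Example~\ref{boxes} shows that volume and diameter do not suffice for this. We bound the Poincar\'e constant directly from the facets, without using the KLS theorem.

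\paragraph*{Outline.}
\begin{itemize}
\item[-] In Section~\ref{axis}, we prove a lower bound for arbitrary hyperplanes and find the sharp rates for axis-parallel splits.
\item[-] In Section~\ref{free}, we give a criterion for a polytope to have a small Poincar\'e constant and deduce the rate for $\mc H_n$. Appendix~\ref{app} verifies the criterion for random cells.
\item[-] In Section~\ref{apps}, we apply these rates to regression with random splits.
\end{itemize}

The supremum in $R$ is taken after the splits are drawn, so $f$ may be adapted to them. This is the source of the logarithm for the grid; see Remark~\ref{fixedf}.

\section{Limits on the convergence of resolution}\label{axis}

It is convenient to work with
$$D(\mc F):=\sup_{\|f\|_{\mathrm{Lip}}\le1}\ \inf_{g\ \mc F\text{-measurable}}\|f-g\|_{L^1(\lambda)},$$
which does not increase under refinement. Since conditional expectation is an $L^1(\mu)$ contraction,
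\begin{equation}\label{compare}
\gamma^{-1}D(\mc F)\le R(\mc F)\le2\gamma D(\mc F).
\end{equation}
For a bounded open convex set $K$, let $\lambda_K$ be the uniform probability measure on $K$, and put
$$V(K):=\sup_{\|f\|_{\mathrm{Lip}}\le1}\Var_{\lambda_K}(f)\le\diam(K)^2.$$
If $K$ is a box with sides $\ell_1,\dots,\ell_d$, the tensorized Poincar\'e inequality reads
\begin{equation}\label{tensor}
\Var_{\lambda_K}(f)\le\pi^{-2}\sum_i\ell_i^2\int(\partial_if)^2\,d\lambda_K,
\qquad\text{so}\qquad V(K)\le\pi^{-2}\max_i\ell_i^2 .
\end{equation}
In particular, $D(\mc F)\le1/\pi$ for every $\mc F$.

\subsection{Arbitrary splits}

The \emph{cells} of a finite set of hyperplanes are the components of their complement in $(0,1)^d$. We identify partitions that agree up to null sets. Recall that $N\ge d$ hyperplanes give at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ cells. The next proof is a standard counting argument; compare \cite[Theorem 2]{MD18}.

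\begin{prop}\label{counting}
Let $\mc F$ be generated by at most $nd$ half-spaces, and let $K(x)$ be the cell containing $x$. Then
$$D(\mc F)\ge\frac1{8e^2n},\qquad\int_Q\diam K(x)\,dx\ge\frac{\sqrt d}{8e^2n}.$$
\end{prop}

\begin{proof}
Let $g:Q\to\R^d$ be $\mc F$-measurable, and write $\int_Q\|x-g(x)\|_1\,dx=td$. By Markov's inequality, half of $Q$ is covered by at most $(en)^d$ balls of radius $2td$ in the $\ell^1$ norm. Each has volume $(4td)^d/d!\le(4et)^d$. Thus $(4e^2nt)^d\ge1/2$, and $t\ge1/(8e^2n)$. For the first claim, let $g_i$ be a best approximation to $x_i$. For the second, let $g$ select a point of each cell and use $\|\cdot\|_1\le\sqrt d\,|\cdot|$.
\end{proof}

\subsection{Axis-parallel splits}

\begin{thm}\label{grid}
Under \eqref{density}, for all $n,d\ge1$,
$$\E[R(\wt{\mc F}_n)]\asymp\min\Big\{1,\frac{\log(2d)}n\Big\}.$$
\end{thm}

The lower bound comes from gaps that no split has entered. For an integer $k$, consider the $dk$ slabs $\{x\in Q:(l-1)/k<x_i<l/k\}$. Call such a slab \emph{uncut} if no split $\{x_i\le t\}$ has $(l-1)/k<t<l/k$.

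\begin{lem}\label{tents}
Let $\mc F$ be generated by finitely many axis-parallel half-spaces, and let $k$ be a multiple of $4$. If at least $k/4$ slabs are uncut, then $D(\mc F)\ge3/(128k)$.
\end{lem}

\begin{proof}
Choose exactly $k/4$ uncut slabs. To each, associate the tent function $\min\{x_i-(l-1)/k,\,l/k-x_i\}_+$. The maximum $f$ of these functions is $1$-Lipschitz. Remove from each chosen slab all chosen slabs in other directions. The remaining sets are disjoint, and each has volume at least $3/(4k)$.

Each remaining set is a union of segments of length $1/k$ crossing its slab. On such a segment, every $\mc F$-measurable function is constant, while $f$ is uniformly distributed on $[0,1/(2k)]$. The mean error on the segment is therefore at least $1/(8k)$. Summing gives $D(\mc F)\ge\frac k4\cdot\frac3{4k}\cdot\frac1{8k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grid}]
Let $\ell_i(x)$ be the $i$th side of the cell containing $x$. If $\ell_i(x)>t$, then one of the two intervals of length $t/2$ adjacent to $x_i$ lies in $[0,1]$ and contains no $X_{j,i}$. Hence
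\begin{equation}\label{gap}
\P(\ell_i(x)>t)\le2e^{-nt/(2\gamma)}.
\end{equation}
A union bound gives $\E[\max_i\ell_i(x)]\le2\gamma(1+\log(2d))/n$. The upper bound follows from \eqref{compare} and \eqref{tensor}.

For the lower bound, generate the $X_j$ by rejection sampling from iid uniform proposals, with acceptance probability $1/\gamma$. With probability at least $1/2$, the first $n$ accepted points are among the first $N=\lceil2\gamma n\rceil$ proposals.

Let $k$ be the least multiple of $4$ with $k\ge\max\{64,2N/\log(2d)\}$, and let $S$ count the slabs containing none of these $N$ proposals. Then
$$\E[S]=dk(1-1/k)^N\ge dke^{-2N/k}\ge k/2.$$
The indicators summed in $S$ are independent across directions and negatively correlated within a direction, so $\Var(S)\le\E[S]$. Chebyshev's inequality gives $\P(S<k/4)\le8/k\le1/8$. By Lemma~\ref{tents}, $D(\wt{\mc F}_n)\ge3/(128k)$ with probability at least $3/8$.
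\end{proof}

Thus, along a sequence of dimensions $d=d_n$, the expected error of the grid tends to zero exactly when $\log(2d)=o(n)$.

\begin{rem}\label{fixedf}
For a \emph{fixed} $1$-Lipschitz $f$, \eqref{tensor} and \eqref{gap} give $\E\|f-\E_\lambda[f\mid\wt{\mc F}_n]\|_{L^2(\lambda)}^2\le16\gamma^2/(\pi^2n^2)$. The logarithm is the cost of uniformity in $f$.
\end{rem}

Correlating the thresholds across coordinates helps when $d$ is much larger than $n$, but it cannot remove the logarithm.

\begin{thm}\label{rules}
Let $\mc C_1,\mc C_2,\dots$ be iid random collections, each consisting of at most $d$ half-spaces of the form $\{x_i\le t\}$. Under \eqref{density}, for all $n,d\ge1$,
$$\E[R(\sigma(\mc C_1,\dots,\mc C_n))]\gtrsim\frac{\log(2\min\{n,d\})}n .$$
This order is attained by $\mc C_j=\{\{x_i\le X_{j,1}\}:i\le d\}$.
\end{thm}

\begin{proof}
Put $m=\min\{n,d\}$. For the lower bound, Proposition~\ref{counting} lets us assume $d\ge2$. Let $k$ be the least multiple of $4$ with $k\ge8n/\log(2m)$. Then $8\le k\le12n/\log(2m)$.

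A collection cuts at most $d$ slabs, so at least $dk/2$ slabs are cut by $\mc C_1$ with probability at most $2/k$. Let $S_n$ count those of them left uncut by $\mc C_1,\dots,\mc C_n$. Then
$$\E[S_n]\ge\frac{dk}2e^{-4n/k}\ge\frac{dk}{2\sqrt{2m}}\ge\frac k2.$$
Also $0\le S_{n-1}-S_n\le d$ and $\E[S_{n-1}-S_n]\le(2/k)\E[S_{n-1}]\le(4/k)\E[S_n]$. The Efron--Stein inequality gives $\Var(S_n)\le n\E[(S_{n-1}-S_n)^2]\le(4nd/k)\E[S_n]$, so
$$\frac{\Var(S_n)}{\E[S_n]^2}\le\frac{8n\sqrt{2m}}{k^2}\le\frac{\log^2(2m)}{4\sqrt{2m}}\le1.$$
By the Paley--Zygmund inequality, $\P(S_n\ge k/4)\ge1/8$. Now apply Lemma~\ref{tents}.

For the stated rule, \eqref{gap} still holds, and all coordinates have the same gaps. A gap longer than $t$ contains one of the at most $2/t$ intervals $((l-1)t/2,lt/2)\subseteq[0,1]$. Taking the better of the two union bounds gives $\P(\max_i\ell_i(x)>t)\le2me^{-nt/(2\gamma)}$ for $t\ge1/n$. Integrate and use \eqref{tensor}.
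\end{proof}

\section{Dimension-free convergence of resolution}\label{free}

\begin{thm}[Dimension-free law of large numbers]\label{main}
Under \eqref{density}, for all $n,d\ge1$,
$$\E\Big[\sup_{\|f\|_{\mathrm{Lip}}\le1}\|\E_\mu[f\mid\mc H_n]-f\|_{L^1(\mu)}\Big]\asymp\frac1n .$$
The constant factors depend only on $\gamma$.
\end{thm}

The lower bound is Proposition~\ref{counting}, and the case $d=1$ is Theorem~\ref{grid}. It remains to prove the upper bound for $d\ge2$.

The gradient of a function with Neumann boundary conditions is tangent to every facet of the cell. If the facets near a typical point have normals in all directions, then a gradient that varies slowly must be small. We first turn this observation into a bound on $V(K)$.

\subsection{Resolution within a polytope}

We use three known facts about a bounded open convex set $K\subseteq\R^d$. Fix $s>0$, and let $\nu_z^K$ be the Gaussian measure $N(z,s^2I)$ conditioned on $K$.
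\begin{enumerate}
\item[(F1)] \cite{BL76} For $\varphi\in H^1(K)$, we have $\Var_{\nu_z^K}(\varphi)\le s^2\int|\nabla\varphi|^2\,d\nu_z^K$.
\item[(F2)] \cite{Mil09} There is a universal $C_*\ge1$ such that $\Var_{\lambda_K}(\varphi)\le C_*V(K)\int|\nabla\varphi|^2\,d\lambda_K$ for all $\varphi\in H^1(K)$.
\item[(F3)] \cite[Sections 3.1--3.2]{Gri85} For $t>0$ and $f\in L^2(K)$, the Neumann solution of $u-t\Delta u=f$ lies in $H^2(K)$, its normal derivative has zero trace, and $\int_K\|\nabla^2u\|_{\mathrm{HS}}^2\le\int_K(\Delta u)^2$. If $f$ is $1$-Lipschitz, then so is $u$, because synchronously coupled reflected Brownian motions in $K$ do not move apart \cite{Tan79}.
\end{enumerate}

\begin{defn}
Let $K$ be a bounded open convex polytope. A nonzero vector $g$ is \emph{$\delta$-active at $z$} if there are a bounded open convex set $K'$ and $b\in\R$ such that
$$K=K'\cap\{y:g\cdot y<b\},\qquad\nu_z^{K'}(K'\setminus K)\ge\delta .$$
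The point $z$ is \emph{$(\delta,\kappa)$-good} if there are vectors $g_1,\dots,g_k$, each $\delta$-active at $z$, and $A>0$ such that $A\le\sum_l(g_l\cdot v)^2\le\kappa A$ for all unit vectors $v$.
\end{defn}

Conditioning on a Gaussian observation, as we do next, is the idea behind Eldan's stochastic localization \cite{Eld13}. Boundary Hardy inequalities were used to estimate Poincar\'e constants of convex bodies by Kolesnikov and Milman \cite{KM14}. Here we apply a separate Hardy inequality to each facet.

\begin{lem}\label{criterion}
Let $\eta_0=1/(8C_*)$ and $\delta>0$. Let $U$ be uniform on a bounded open convex polytope $K$, and let $W$ be an independent standard Gaussian vector. If $Z=U+sW$ lies in a Borel set of $(\delta,\kappa)$-good points with probability at least $1-\eta_0$, then
$$V(K)\le2C_*\kappa s^2/\delta .$$
\end{lem}

\begin{proof}
Put $T=\kappa s^2/\delta$ and $t=2C_*T$. Let $f$ be $1$-Lipschitz, and let $u$ be as in (F3).

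\emph{Step 1. (One facet):} Suppose $g$ is $\delta$-active at $z$. The function $\varphi=g\cdot\nabla u\in H^1(K)$ has zero trace on $K'\cap\{g\cdot y=b\}$, which is part of a facet with normal $g$. Its extension by zero therefore lies in $H^1(K')$. By Cauchy--Schwarz,
$$\Big(\int\varphi\,d\nu_z^{K'}\Big)^2\le(1-\delta)\int\varphi^2\,d\nu_z^{K'}.$$
Apply (F1) on $K'$ and divide by $\nu_z^{K'}(K)$ to get
$$\delta\int(g\cdot\nabla u)^2\,d\nu_z^K\le s^2\int|(\nabla^2u)g|^2\,d\nu_z^K .$$

\emph{Step 2. (Sum over facets):} If $z$ is good, summing over $g_1,\dots,g_k$ gives
$$\int|\nabla u|^2\,d\nu_z^K\le T\int\|\nabla^2u\|_{\mathrm{HS}}^2\,d\nu_z^K .$$
For all other $z$, we use $|\nabla u|\le1$. The conditional law of $U$ given $Z$ is $\nu_Z^K$, so averaging and applying (F3) yields
\begin{equation}\label{energy}
\int|\nabla u|^2\,d\lambda_K\le\eta_0+T\int(\Delta u)^2\,d\lambda_K .
\end{equation}

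\emph{Step 3. (Absorb the error):} Multiplying $u-t\Delta u=f$ by $-\Delta u$ and integrating by parts,
$$t\int(\Delta u)^2\,d\lambda_K=\int(\nabla f\cdot\nabla u-|\nabla u|^2)\,d\lambda_K\le\frac14 .$$
Hence $\|f-u\|_{L^2(\lambda_K)}^2\le t/4$, and the right side of \eqref{energy} is at most $1/(4C_*)$. By (F2), $\Var_{\lambda_K}(u)\le V(K)/4$. Therefore
$$\sqrt{\Var_{\lambda_K}(f)}\le\tfrac12\sqrt t+\tfrac12\sqrt{V(K)} .$$
Taking the supremum over $f$ gives $V(K)\le t$.
\end{proof}

\subsection{Resolution of random cells}

Let $K_n(x)$ be the cell of $\mc H_n$ containing $x$. From now on, $U$ is uniform on $Q$ and independent of all the hyperplanes.

\begin{prop}\label{doubling}
There are $C_1$ and $n_0$, depending only on $\gamma$, such that the following hold for all $d\ge2$.
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and the event $\mc E$ is determined by $(X_j,G_{j,i})_{j\le n,\,i\le d}$ and $K_n(U)$, then
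$$\P\big(\mc E\cap\{V(K_{2n}(U))>C_1/n^2\}\big)\le\tfrac1{16}\P(\mc E)+C_1e^{-d/4}.$$
\item[(b)] For all $n\ge1$, $\E[\diam(K_n(U))^4]\le C_1d^2/n^4$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app}. Taking $\mc E$ to be the whole space and using (F2), we see that for large $d$ and $n\ge n_0$, the cell $K_{2n}(U)$ has Poincar\'e constant $O(n^{-2})$ with probability at least $9/10$. On the remaining cells, we will approximate $f$ using an earlier partition.

\begin{proof}[Proof of Theorem~\ref{main}]
We show that $\E[D(\mc H_n)]\ls1/n$. Choose the least $m_0$ with $2^{m_0}\ge n_0$. Since $D$ is monotone and bounded, we may assume $n=2^m$ with $m>m_0$. Put $I=m-m_0$. Let $\mc P_i$ be the partition of $\mc H_{2^{m-i}}$ for $0\le i<I$, and let $\mc P_I$ be the trivial partition. Write $V_i(x)$ for the value of $V$ on the cell of $\mc P_i$ containing $x$, and set
$$Y(x):=\min_{0\le i\le I}2^iV_i(x).$$

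\emph{Step 1. (Combine the partitions):} Given a $1$-Lipschitz $f$, let $f_i=\E_\lambda[f\mid\mc P_i]$. Define $g(x)=f_i(x)$, where $i$ is the first index attaining $Y(x)$. Then $g$ is $\mc H_n$-measurable, and
$$|f-g|^2\le Y\sum_{i=0}^I2^{-i}\frac{|f-f_i|^2}{V_i}.$$
By the definition of $V$, we have $\int_Q|f-f_i|^2/V_i\,d\lambda\le1$. Cauchy--Schwarz gives $D(\mc H_n)^2\le2\int_QY\,d\lambda$. So it suffices to prove $\E[Y(U)]\ls n^{-2}$.

\emph{Step 2. (Find a good scale):} Let $C_2=\max\{4C_1,4^{m_0}\}$, and let $\tau$ be the least $i$ with $V_i(U)\le C_24^i/n^2$. By \eqref{tensor}, the index $I$ qualifies, so $\tau\le I$. For $i\le I$, apply Proposition~\ref{doubling}(a) successively to the partitions $\mc P_{i-1},\dots,\mc P_0$. Each time, take $\mc E$ to be the event that the inequality defining $\tau$ failed for all partitions already treated. This gives
$$\P(\tau\ge i)\le16^{-i}+2C_1e^{-d/4},$$
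which also holds trivially for $i>I$.

\emph{Step 3. (Integrate):} We have both $Y(U)\le C_28^\tau/n^2$ and $Y(U)\le\diam(K_n(U))^2$. Let $i_0=\lfloor d/10\rfloor$, so that $8^{i_0}\le e^{d/4}$ and $16^{-i_0-1}\le e^{-d/4}$. By Cauchy--Schwarz and Proposition~\ref{doubling}(b),
\begin{align*}
\E[Y(U)]&\le\frac{C_2}{n^2}\sum_{i=0}^{i_0}8^i\,\P(\tau\ge i)+\Big(\frac{C_1d^2}{n^4}\,\P(\tau>i_0)\Big)^{1/2}\\
&\ls\frac{1+de^{-d/8}}{n^2}\ls\frac1{n^2}.\qedhere
\end{align*}
\end{proof}

\section{Application to regression with random splits}\label{apps}

Raban \cite[Theorem 4.2]{Rab25} bounds the infinite-data loss of regression on a grid with $m$ random split points by $O(\sqrt d/m)$. Our results sharpen this, even when the regression function is chosen after the splits.

Draw $N$ iid observations $(X',f(X')+\varepsilon)$, independently of the splits. Here $X'\sim\mu$, and $\varepsilon$ is independent of $X'$, with mean zero and variance $\sigma^2<\infty$. Given a finite $\sigma$-field $\mc F$, let $\widehat f$ be the average response in each cell, or the overall average if the cell is empty. Define
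$$\mathrm{Loss}(\mc F):=\limsup_{N\to\infty}\ \sup_{\|f\|_{\mathrm{Lip}}\le1}\E_{\mathrm{data}}\|\widehat f-f\|_{L^1(\mu)}.$$

\begin{cor}
Under \eqref{density}, for all $m,d\ge1$,
$$\E[\mathrm{Loss}(\wt{\mc F}_m)]\asymp\min\Big\{1,\frac{\log(2d)}m\Big\},\qquad\E[\mathrm{Loss}(\mc H_m)]\asymp\frac1m .$$
\end{cor}

\begin{proof}
Fix the splits. There are finitely many cells of positive mass. The oscillation of $f$ is at most $\sqrt d$, and the response has variance at most $d+\sigma^2$ in each cell. Hence $\E_{\mathrm{data}}\|\widehat f-\E_\mu[f\mid\mc F]\|_{L^1(\mu)}\to0$ uniformly in $f$, and $\mathrm{Loss}(\mc F)=R(\mc F)$. Apply Theorems~\ref{grid} and~\ref{main}.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{doubling}}\label{app}

Let $d\ge2$, $s=1/n$ and $r=\sqrt d/n$. We index hyperplanes by $\alpha=(j,i)$. We will show that the normals of the hyperplanes near a typical point are well conditioned, and that most of them are active. The standard facts we use about nets and Gaussian processes can be found in \cite{Ver18}.

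A ball of radius $t\sqrt k$ in $\R^k$ has volume at most $(\sqrt{2\pi e}\,t)^k\le(5t)^k$. Since $d\ge2$, this gives $\P(\sqrt d/|X_j-x|\ge t)\le25\gamma/t^2$ for every $x\in Q$ and $t>0$. Integrating the minimum of this bound and $\P(\mc B)$ shows that, for any event $\mc B$,
\begin{equation}\label{inverse}
\E\Big[\one_{\mc B}\frac{\sqrt d}{|X_j-x|}\Big]\le10\sqrt{\gamma\,\P(\mc B)} .
\end{equation}
The same holds with $U$ in place of $x$.

\begin{lem}[Nearby normals]\label{frame}
Let $a=e^{-8}/(12\gamma)$ and $0<\eta<1$. There are $L,\Lambda\ge1$, depending only on $\gamma$ and $\eta$, with the following property. For $n\ge2L/a$ and $x\in Q$, let
$$\mc N(x):=\{\alpha=(j,i):j\le n,\ i\le d,\ 0<G_\alpha\cdot(X_j-x)\le Lr\}.$$
With probability at least $1-\eta$, every unit vector $v$ satisfies:
\begin{enumerate}
\item[(i)] $\sum_{\alpha\in\mc N(x)}(G_\alpha\cdot v)^2\le\Lambda d$;
\item[(ii)] $G_\alpha\cdot v\ge a/4$ for at least $2d$ indices $\alpha\in\mc N(x)$.
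\end{enumerate}
\end{lem}

\begin{proof}
Write $y_j=X_j-x$ and $\xi_\alpha=G_\alpha\cdot y_j/|y_j|$. Then $\alpha\in\mc N(x)$ means $0<\xi_\alpha\le t_j:=Lr/|y_j|$. Put $b=30\sqrt\gamma/\eta$ and $\Lambda=24bL$, where $L\ge384$ will be chosen at the end.

\emph{Step 1. (Upper bound):} By \eqref{inverse}, $\sum_j\sqrt d/|y_j|\le bn$ with probability at least $1-\eta/3$. Condition on such samples, so that $\sum_jt_j\le bL$. For a fixed unit $v$, we have $(G_\alpha\cdot v)^2\le\xi_\alpha^2+\zeta^2$ for a standard normal $\zeta$ independent of $\xi_\alpha$. Thus
$$\E\exp\big(\tfrac14\one_{\{\alpha\in\mc N(x)\}}(G_\alpha\cdot v)^2\big)\le1+2t_j .$$
By independence, the sum in (i) exceeds $12bLd$ with probability at most $e^{2bLd-3bLd}$. The norm of a quadratic form is at most twice its maximum on a $1/4$-net of the sphere, and there is such a net of size at most $9^d$. So (i) fails with total probability at most $\eta/3+(9e^{-bL})^d$.

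\emph{Step 2. (One direction):} Remove the conditioning, and fix a unit $v$. The volume of a tube gives
$$\P\big(\operatorname{dist}(y_j,\R v)\le a\sqrt d\big)\le\gamma\sqrt d\,(6a)^{d-1}\le\gamma(12a)^{d-1}\le e^{-4d}.$$
Except with probability $2^ne^{-2nd}\le e^{-nd}$, at least $n/2$ of the $y_j$ lie outside this tube. Condition on such samples. For $y_j$ outside the tube, the component $w$ of $v$ orthogonal to $y_j$ has $|w|\ge a$, because $|y_j|\le\sqrt d$. The event
$$\{0<\xi_\alpha\le L/n,\ G_\alpha\cdot w\ge|w|\}$$
has probability at least $L/(32n)$. It implies $\alpha\in\mc N(x)$ and $G_\alpha\cdot v\ge a-L/n\ge a/2$. These events are independent, and the expected number that occur is at least $Ld/64$. By Chernoff's bound, at least $Ld/128\ge3d$ occur, except with probability $e^{-Ld/512}$. The total failure probability for $v$ is at most $2e^{-Ld/512}$.

\emph{Step 3. (All directions):} Apply Step 2 on a net of mesh $a/(4\sqrt\Lambda)$ and size at most $(12\sqrt\Lambda/a)^d$. If (i) holds and $v'$ is a net point nearest to $v$, then $|G_\alpha\cdot(v-v')|>a/4$ for at most $d$ indices in $\mc N(x)$. This gives (ii). Altogether, the failure probability is at most
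$$\eta/3+(9e^{-bL})^d+2\big(12\sqrt{24bL}\,e^{-L/512}/a\big)^d.$$
For $L$ large enough, this is at most $\eta$ for every $d$.
\end{proof}

To show that a nearby hyperplane is active, we delete it and examine the enlarged cell. Put $\varepsilon=e^{-11}$. Call a probability measure $\rho$ on $\R^d$ \emph{spread} if $\rho(B(0,4))\ge1/2$ and every ball of radius $\varepsilon$ has mass at most $e^{-d}$. Balls are closed.

\begin{lem}\label{spread}
Fix at most $2nd$ hyperplanes. Let $K'$ be the cell containing $U$, and let $Z=U+W/n$, with $W$ an independent standard Gaussian vector. With probability at least $1-4e^{-d/2}$, the image of $\nu_Z^{K'}$ under $y\mapsto(y-U)/r$ is spread.
\end{lem}

\begin{proof}
Gaussian concentration gives $\P(|U-Z|>2r)\le e^{-d/2}$. Given $K'$ and $Z$, the point $U$ has law $\nu_Z^{K'}$. By Markov's inequality, except with probability $3e^{-d/2}$, we have both $|U-Z|\le2r$ and $\nu_Z^{K'}(B(Z,2r))\ge1/2$. These imply $\nu_Z^{K'}(B(U,4r))\ge1/2$.

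Now add the hyperplanes of the regular grid of mesh $1/n$. There are at most $(3en)^d$ resulting cells, each of diameter at most $r$. Except with probability $e^{-d}$, the one containing $U$ has volume at least $(3e^2n)^{-d}$. When $|U-Z|\le2r$, it lies in $K'\cap B(Z,3r)$, so
$$\int_{K'}e^{-n^2|y-Z|^2/2}\,dy\ge e^{-9d/2}(3e^2n)^{-d}.$$
The density of $\nu_Z^{K'}$ is then at most $(3e^{13/2}n)^d$. A ball of radius $\varepsilon r$ has volume at most $(5\varepsilon/n)^d$, and hence mass at most $(15e^{-9/2})^d\le e^{-d}$.
\end{proof}

\begin{lem}\label{sudakov}
For $h>0$ and $0<\theta<1$, there are $\delta>0$ and $d_0$, depending only on $h$ and $\theta$, with the following property. If $d\ge d_0$, $\rho$ is spread, $\omega$ is a unit vector, and $G^\perp$ is a standard Gaussian vector in $\omega^\perp$, then
$$\P\big(\rho\{w\in B(0,4):G^\perp\cdot w>h\}\ge\delta\big)\ge1-\theta .$$
\end{lem}

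\begin{proof}
Cut $B(0,4)$ into at most $17/\varepsilon$ slices of width at most $\varepsilon/2$, orthogonal to $\omega$. One slice has mass at least $\varepsilon/34$. Let $\rho'$ be $\rho$ conditioned on it, and draw $w_1,\dots,w_k$ iid from $\rho'$, independently of $G^\perp$.

Except with probability $34k^2e^{-d}/\varepsilon$, these points are pairwise more than $\varepsilon$ apart. Their projections onto $\omega^\perp$ are then at least $\varepsilon/2$ apart. For such points, Sudakov's inequality gives $\E[\max_lG^\perp\cdot w_l]\ge c\varepsilon\sqrt{\log k}$, with $c>0$ universal. The maximum is a $4$-Lipschitz function of $G^\perp$. By Gaussian concentration, we can choose $k=k(h,\theta)$, and then $d_0$, so that
$$\P\big(\max_lG^\perp\cdot w_l\le h\big)\le\theta/2\qquad\text{for all }d\ge d_0.$$
The left side equals $\E[(1-q)^k]$, where $q=\rho'\{w:G^\perp\cdot w>h\}$. Since $(1-q)^k\ge1/2$ when $q<1/(2k)$, we get $\P(q<1/(2k))\le\theta$. Take $\delta=\varepsilon/(68k)$.
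\end{proof}

\begin{proof}[Proof of Proposition~\ref{doubling}]
We choose the constants in the following order. Take $L,\Lambda$ from Lemma~\ref{frame} with $\eta=\eta_0/32$, and put
$$n_0=\lceil2L/a\rceil,\qquad\kappa=16\Lambda/a^2,\qquad\theta=\frac{\eta_0}{320\sqrt\gamma\,L}.$$
Then take $\delta,d_0$ from Lemma~\ref{sudakov} with $h=L+4$. All of these depend only on $\gamma$.

\emph{Step 1. (Diameters):} Suppose (ii) of Lemma~\ref{frame} holds. If $x+tv\in K_n(x)$ with $t>0$ and $|v|=1$, then for some $\alpha\in\mc N(x)$,
$$ta/4\le tG_\alpha\cdot v<G_\alpha\cdot(X_j-x)\le Lr .$$
Hence $\P(\diam K_n(x)>C\sqrt d/n)\le1/2$ with $C=8L/a$. This also holds for $n<n_0$, since then $C\sqrt d/n\ge\diam Q$.

For $1\le k\le n$, use $k$ disjoint blocks of $\lfloor n/k\rfloor\ge n/(2k)$ samples. Their cells at $x$ are independent and all contain $K_n(x)$, so
$$\P\big(\diam K_n(x)>2Ck\sqrt d/n\big)\le2^{-k}.$$
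For $k>n$, this probability is zero. Integrating the tail proves (b).

\emph{Step 2. (Delete one hyperplane):} For (a), we may assume $d\ge d_0$, by requiring $C_1\ge e^{d_0/4}$. Let $K=K_{2n}(U)$ and $Z=U+W/n$. Define $\mc N=\mc N(U)$ using the \emph{new} samples $n<j\le2n$. For an index $\alpha=(j,i)$ of a new sample, let $K^\alpha\supseteq K$ be the cell obtained by deleting hyperplane $\alpha$. Call $\alpha$ active if $\nu_Z^{K^\alpha}(K^\alpha\setminus K)\ge\delta$. In that case, one of $\pm G_\alpha$ is $\delta$-active at $Z$.

Let $\rho_\alpha$ be the image of $\nu_Z^{K^\alpha}$ under $y\mapsto(y-U)/r$. It does not depend on $G_\alpha$. Write $y_j=X_j-U$, and let $\mc B_\alpha$ be the event that $\rho_\alpha$ is not spread or $|y_j|<Lr$. By Lemma~\ref{spread} and $n\ge15L$,
$$\P(\mc B_\alpha)\le4e^{-d/2}+\gamma(5L/n)^d\le5\gamma e^{-d/2}.$$

Condition on everything except $G_\alpha$. Write $G_\alpha=\xi\omega+G^\perp$, where $\omega=y_j/|y_j|$. The event $\alpha\in\mc N$ is $\{0<\xi\le Lr/|y_j|\}$. It is independent of $G^\perp$ and has probability at most $Lr/|y_j|$. Outside $\mc B_\alpha$, it forces $0<\xi\le1$. Then every $w\in B(0,4)$ with $G^\perp\cdot w>L+4$ satisfies
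$$G_\alpha\cdot(U+rw-X_j)>r(L+4-4)-Lr=0,$$
so hyperplane $\alpha$ separates $U+rw$ from $U$. By Lemma~\ref{sudakov}, the conditional probability that $\alpha$ belongs to $\mc N$ and is inactive is at most
$$\frac Ln\cdot\frac{\sqrt d}{|y_j|}\,(\theta+\one_{\mc B_\alpha}).$$

\emph{Step 3. (Most nearby hyperplanes are active):} The new samples and their Gaussian vectors are independent of $(U,\one_{\mc E})$. Multiply the last bound by $\one_{\mc E}$, take expectations using \eqref{inverse}, and sum over the $nd$ indices. Markov's inequality gives
$$\P\big(\mc E\cap\{\text{more than $d$ indices in $\mc N$ are inactive}\}\big)\le10\sqrt\gamma\,L\theta\,\P(\mc E)+23\gamma Le^{-d/4}.$$
By the same independence, the probability that $\mc E$ occurs and the conclusion of Lemma~\ref{frame} fails for $\mc N$ is at most $\eta\,\P(\mc E)$.

If neither failure occurs, the set $J$ of active indices in $\mc N$ satisfies
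\begin{equation}\label{goodset}
\frac{a^2d}{16}\le\sum_{\alpha\in J}(G_\alpha\cdot v)^2\le\Lambda d\qquad\text{for all unit }v .
\end{equation}
Let $\mc G$ be the event that some set $J$ of active indices satisfies \eqref{goodset}. Given the hyperplanes with their normals and $K$, this event says that $Z$ lies in a Borel set of $(\delta,\kappa)$-good points. By our choice of $\eta$ and $\theta$,
\begin{equation}\label{notgood}
\P(\mc E\setminus\mc G)\le\frac{\eta_0}{16}\P(\mc E)+23\gamma Le^{-d/4}.
\end{equation}

\emph{Step 4. (Apply the criterion):} Condition on $(X_j,G_{j,i})_{j\le2n,\,i\le d}$ and $K$. This determines $\mc E$, and $U$ is then uniform on $K$. By Lemma~\ref{criterion}, the conditional probability of $\mc G^c$ exceeds $\eta_0$ whenever $V(K)>2C_*\kappa/(\delta n^2)$. Therefore
$$\P\big(\mc E\cap\{V(K)>2C_*\kappa/(\delta n^2)\}\big)\le\eta_0^{-1}\,\P(\mc E\setminus\mc G).$$
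Together with \eqref{notgood}, this proves (a) once $C_1$ is large enough in terms of $\gamma$.
\end{proof}

\end{document}
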